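\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\Fix}{Fix}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{A short proof of strong convergence and perturbation resilience of
Generalized Modular String-Averaging, with a sharp condition on the lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a corrected form of the main theorem of
Barshad and Censor on Generalized Modular String-Averaging (GMSA) with infinitely
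many input operators. A correction is unavoidable: as printed, the assertions on
strong convergence and bounded perturbation resilience fail for projections onto
lines in the plane. We prove the assertion on Fej\'er monotonicity as printed, and
the other two under a condition on the number $\ell_k$ of input operators applied
in iteration $k$. The condition holds if $\ell_k$ is bounded, or even
$O(k\log k)$, and it describes exactly those sequences $\{\ell_k\}$ for which the
printed theorem is true. The proof rests on one elementary inequality and treats
exact and perturbed iterations together. It also shows that the nonexpansiveness
assumed for perturbation resilience can be dropped.
\end{abstract}

\section{Introduction}

String-averaging originates in the work of Censor, Elfving and Herman \cite{CEH}.
Reich and Zalas \cite{RZ} turned it into a modular procedure, in which finitely
many input operators are repeatedly relaxed, averaged and composed. Barshad,
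Gibali and Reich \cite{BGR} extended that procedure to infinitely many input
operators under an admissible control in the sense of \cite{C97}, and named the
extension Generalized Modular String-Averaging (GMSA). For string-averaging of
projections onto infinitely many sets, see Kong, Pajoohesh and Herman \cite{KPH}.

The main theorem of Barshad and Censor \cite[Theorem 3.2]{BC} asserts that GMSA
methods are (i) strongly Fej\'er monotone, (ii) strongly convergent under
regularity assumptions, and (iii) resilient to bounded perturbations if the
iteration operators are also nonexpansive. Its proof carries a regularity
property through the modules by a three-case induction with passages to
subsequences. It draws on the fixed point sets and quasi-nonexpansiveness
constants of the modules \cite{BGR}, on inequalities of Cegielski and Zalas
\cite{CZ}, and on a stability theorem of Butnariu, Reich and Zaslavski
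\cite{BuRZ}. A general theory of the preservation of regularity under such
operations is given by Cegielski, Reich and Zalas \cite{CRZ}.

In this paper we avoid all of these tools by following the points that are
computed during a single iteration. If the iteration barely reduces the distance
to a common fixed point, then each input operator barely moves the point to which
it is applied, and so these points stay near the current iterate. This is
Lemma~\ref{key}. Regularity is then needed only for one input operator at a time,
where it is a hypothesis. Summable errors do not affect the argument, so (ii) and
(iii) are proved together. No outside result is invoked.

Parts (ii) and (iii) of \cite[Theorem 3.2]{BC} cannot be proved as printed,
because they place no restriction on the lengths of the compositions and are
false without one. We therefore add the condition
\begin{equation}\label{D}
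\sum_{k=0}^{\infty}\frac{1}{\ell_k+\ell_{k+1}+\dots+\ell_{k+m-1}}=\infty
\qquad\text{for every integer }m\ge1,
\end{equation}
where $\ell_k$ counts the applications of input operators in iteration $k$. This
is our only additional hypothesis. No weaker condition on $\{\ell_k\}$ suffices:
every sequence that violates \eqref{D} occurs in a counterexample to (ii) and in
one to (iii).

The ingredients have precedents. The closest to Lemma~\ref{key} is an estimate of
Bargetz, Reich and Zalas \cite[Lemma 8(iii)]{BRZ} for one average of strings of
metric projections; see also \cite[Propositions 4.5 and 4.6]{CZ} and the proof of
\cite[Theorem 6.1]{BNP}. Condition \eqref{D}, and its use together with the
Cauchy--Schwarz inequality, are modeled on Tseng's analysis of quasi-cyclic
projections \cite{T}. Errors are handled by the quasi-Fej\'er argument, as in
Combettes \cite{C01}. The counterexamples use the familiar fact that projections
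onto many nearby lines turn a vector with little loss of norm; see, for instance,
Kopeck\'a and Paszkiewicz \cite{KP}.

Section~\ref{prelim} fixes the terminology and describes the procedure. The
convergence theorem is proved in Subsection~\ref{general}, and the sharpness of
\eqref{D} in Subsection~\ref{sharp}. Section~\ref{apps} records consequences for
superiorization and Dynamic String-Averaging.

\section{Preliminaries}\label{prelim}

Let $\mathcal H$ be a real Hilbert space and let $\mathbb N=\{0,1,2,\dots\}$. For
an operator $W:\mathcal H\to\mathcal H$ we write $\Fix W$ for its fixed point set
and $W_\lambda:=Id+\lambda(W-Id)$ for its $\lambda$-relaxation. The distance from
$x$ to a set $A$ is $d(x,A)$. Convergence always means convergence in norm.

\begin{alg}\label{algo}
Given operators $T_k:\mathcal H\to\mathcal H$, parameters $\lambda_k>0$ and
$x^0\in\mathcal H$, put $S_k:=(T_k)_{\lambda_k}$ and iterate
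\[
x^{k+1}:=S_kx^k,\qquad k\in\mathbb N.
\]
\end{alg}

\subsection{Operators, regularity and perturbation resilience}

\begin{defn}
An operator $W:\mathcal H\to\mathcal H$ is
\begin{enumerate}
\item \emph{$\sigma$-strongly quasi-nonexpansive} ($\sigma$-SQNE), where
$\sigma\ge0$, if
\[
\|Wx-z\|^2\le\|x-z\|^2-\sigma\|Wx-x\|^2
\qquad(x\in\mathcal H,\ z\in\Fix W);
\]
\item a \emph{cutter} if $\langle z-Wx,x-Wx\rangle\le0$ for all $x\in\mathcal H$
and $z\in\Fix W$;
\item \emph{approximately shrinking} if $d(x^k,\Fix W)\to0$ for every bounded
sequence $\{x^k\}$ with $\|Wx^k-x^k\|\to0$.
\end{enumerate}
\end{defn}

Expanding $\|(x-Wx)+(Wx-z)\|^2$ shows that the cutters are exactly the $1$-SQNE
operators. If $W$ is $\sigma$-SQNE, then $\Fix W$ is closed, since
$\|Wx-x\|\le2\|x-z\|$ for all $z\in\Fix W$.

\begin{defn}
A family $\{C_i\}_{i\in\mathbb N}$ of sets with intersection $C\neq\emptyset$ is
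\emph{boundedly regular} if $d(x^k,C)\to0$ for every bounded sequence $\{x^k\}$
such that $d(x^k,C_i)\to0$ for each $i$.
\end{defn}

\begin{defn}
A \emph{perturbed orbit} of Algorithm~\ref{algo} is a sequence satisfying
$y^{k+1}=S_k(y^k+\beta_kv^k)$, where $\beta_k>0$, $\sum_k\beta_k<\infty$ and
$\{v^k\}$ is bounded. The algorithm is \emph{bounded perturbation resilient} with
respect to a set $C$ if convergence of all its exact orbits to points of $C$
implies the same for all its perturbed orbits.
\end{defn}

\subsection{The GMSA procedure and its lengths}\label{gmsa}

Fix input operators $U_i:\mathcal H\to\mathcal H$, $i\in\mathbb N$, and
$\varepsilon\in(0,1]$. The following is the procedure of
\cite[Subsection 2.4]{BC} in lighter notation. For each $k\in\mathbb N$, choose an
integer $N_k\ge1$ and set $V^k_n:=U_{-n}$ for $n\le0$. For $n=1,\dots,N_k$, let
the module $V_n^k$ be one of the following:
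\begin{itemize}
\item[(a)] a relaxation $(U_i)_\alpha$ of an input operator, with
$\alpha\in[\varepsilon,2-\varepsilon]$;
\item[(b)] a convex combination of finitely many $V_j^k$, $j<n$, with all weights
at least $\varepsilon$;
\item[(c)] a composition of finitely many $V_j^k$, $j<n$, repetitions being
allowed.
\end{itemize}
The output of the procedure is $T_k:=V^k_{N_k}$.

We compute $T_kx$ recursively, without reusing values. In case (b) the operands
are evaluated one after another at the same point and the results are averaged.
In case (c) each result is passed to the next operand. A \emph{step} of this
computation is an application of an input operator or of a module of type (a).
Thus a step has the form $w\mapsto(U_i)_\alpha w$, possibly with $\alpha=1$. We
call $i$ its \emph{index} and $\|U_iw-w\|$ its \emph{residual}.

The \emph{length} $\ell_k$ is the number of steps in the computation of $T_kx$,
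and $I_k$ is the set of their indices (denoted by $I^k_{N_k}$ in \cite{BC}).
Neither depends on $x$. The control is \emph{admissible} if for each
$i\in\mathbb N$ there is an integer $M_i\ge1$ such that
\begin{equation}\label{adm}
i\in I_k\cup I_{k+1}\cup\dots\cup I_{k+M_i-1}\qquad\text{for all }k\in\mathbb N.
\end{equation}

\section{Strong convergence of GMSA methods}

\subsection{Strongly quasi-nonexpansive input operators}\label{general}

Throughout this subsection we make the standing assumptions of
\cite[Theorem 3.2]{BC}:
\begin{itemize}
\item[(A1)] Each $U_i$ is $\frac12$-SQNE, and
$C:=\bigcap_{i\in\mathbb N}\Fix U_i\ne\emptyset$.
\item[(A2)] The $T_k$ are generated by the GMSA procedure with
$N:=\sup_kN_k<\infty$. In each module $(U_i)_\alpha$ of type (a), either $U_i$ is
a cutter or $\alpha=1$.
\item[(A3)] For some $\rho\in[0,1]$, each $T_k$ is $\rho$-SQNE and
$\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$.
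\end{itemize}
Every module fixes every point of $C$. For an arbitrary fixed $z\in C$, write
\[
\Delta(W,x):=\|x-z\|^2-\|Wx-z\|^2 .
\]
We first record a standard computation (compare \cite[Theorem 2.1.39]{Ceg}).

\begin{lem}\label{relax}
Let $W$ be $\sigma$-SQNE with $\sigma\in[0,1]$ and $Wz=z$, and let
$\lambda\in[\varepsilon,1+\sigma-\varepsilon]$. Then, for all $x\in\mathcal H$,
\[
\Delta(W_\lambda,x)\ge\varepsilon\lambda\max\{\|Wx-x\|^2,\ \Delta(W,x)\}.
\]
\end{lem}

\begin{proof}
Put $r:=\|Wx-x\|$ and $g:=\Delta(W,x)-\sigma r^2\ge0$. Expanding the square gives
\[
\Delta(W_\lambda,x)=\lambda\Delta(W,x)+\lambda(1-\lambda)r^2
=\lambda\bigl(g+(1+\sigma-\lambda)r^2\bigr)\ge\varepsilon\lambda(g+r^2),
\]
and $g+r^2$ is at least $r^2$ and at least $g+\sigma r^2=\Delta(W,x)$.
\end{proof}

The next lemma is the only place where we look inside the modules.

\begin{lem}\label{key}
For all $k\in\mathbb N$, $i\in I_k$ and $x\in\mathcal H$ there is
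$w\in\mathcal H$ such that
\[
\bigl(\|w-x\|+\|U_iw-w\|\bigr)^2\le 8\varepsilon^{-N-4}\,\ell_k\,\Delta(S_k,x).
\]
\end{lem}

\begin{proof}
A step $u\mapsto(U_j)_\alpha u$ with residual $r$ satisfies
$\Delta((U_j)_\alpha,u)\ge\frac12\varepsilon^2r^2$. This follows from (A1) if
$\alpha=1$, and from Lemma~\ref{relax} with $\sigma=1$ if $U_j$ is a cutter.
Moreover, by telescoping and by the convexity of $\|\cdot\|^2$,
\[
\Delta(W_p\cdots W_1,u)=\sum_{q=1}^p\Delta(W_q,W_{q-1}\cdots W_1u),
\qquad
\Delta\Bigl(\sum_{q=1}^p\omega_qW_q,u\Bigr)\ge\sum_{q=1}^p\omega_q\Delta(W_q,u).
\]
All weights are at least $\varepsilon$. Induction on $n$ therefore shows that,
for every $u$, the quantity $\Delta(V^k_n,u)$ is at least
$\frac12\varepsilon^{\max\{n,0\}+2}$ times the sum of the squared residuals in
the computation of $V_n^ku$.

Let the successive steps in the computation of $T_kx$ be applied at the points
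$w_1,\dots,w_{\ell_k}$, with residuals $r_1,\dots,r_{\ell_k}$. By
Lemma~\ref{relax} and the preceding paragraph,
\begin{equation}\label{energy}
\Delta(S_k,x)\ge\varepsilon^2\Delta(T_k,x)
\ge\tfrac12\varepsilon^{N+4}\bigl(r_1^2+\dots+r_{\ell_k}^2\bigr).
\end{equation}
Starting from $x$, the computation produces new points in only two ways. Step $s$
moves an earlier point by at most $2r_s$. A convex combination of earlier points
stays in every ball about $x$ that contains them. Hence
$\|w_t-x\|\le2(r_1+\dots+r_{t-1})$ for each $t$, and the Cauchy--Schwarz
inequality and \eqref{energy} give
\begin{equation}\label{prefix}
\bigl(\|w_t-x\|+r_t\bigr)^2\le4t\,(r_1^2+\dots+r_t^2)
\le8\varepsilon^{-N-4}\,t\,\Delta(S_k,x).
\end{equation}
Take $w:=w_t$, where step $t$ has index $i$.
\end{proof}

We can now prove the corrected form of \cite[Theorem 3.2]{BC}.

\begin{thm}\label{main}
Assume \textup{(A1)--(A3)}.
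\begin{enumerate}
\item Every sequence generated by Algorithm~\ref{algo} satisfies
\[
\|x^{k+1}-z\|^2\le\|x^k-z\|^2
-\frac{\varepsilon}{1+\rho-\varepsilon}\|x^{k+1}-x^k\|^2
\qquad(z\in C,\ k\in\mathbb N),
\]
and $\|x^{k+1}-x^k\|\to0$.
\item Suppose also that the control is admissible, that each $U_i$ is
approximately shrinking, that $\{\Fix U_i\}_{i\in\mathbb N}$ is boundedly
regular, and that \eqref{D} holds. Then every sequence $\{x^k\}$ with
$\sum_k\|x^{k+1}-S_kx^k\|<\infty$ converges to a point of $C$. In particular, so
does every sequence generated by Algorithm~\ref{algo}.
\item Under the hypotheses of \textup{(ii)}, every perturbed orbit converges to a
point of $C$. Thus Algorithm~\ref{algo} is bounded perturbation resilient with
respect to $C$, whether or not the $S_k$ are nonexpansive.
\end{enumerate}
\end{thm}

\begin{proof}
(i) For all $x\in\mathcal H$ and $z\in C$, Lemma~\ref{relax} gives
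\begin{equation}\label{fejer}
\Delta(S_k,x)\ge\varepsilon\lambda_k\|T_kx-x\|^2
=\frac{\varepsilon}{\lambda_k}\|S_kx-x\|^2
\ge\frac{\varepsilon}{1+\rho-\varepsilon}\|S_kx-x\|^2 .
\end{equation}
For $x=x^k$ this is the stated inequality, and summing it yields
$\sum_k\|x^{k+1}-x^k\|^2<\infty$.

(ii) Put $e_k:=\|x^{k+1}-S_kx^k\|$. By \eqref{fejer},
$\|x^{k+1}-z\|\le\|x^k-z\|+e_k$, so
\begin{equation}\label{quasi}
\|x^l-z\|\le\|x^k-z\|+\sum_{j\ge k}e_j\qquad(l\ge k,\ z\in C).
\end{equation}
Fix $z\in C$. Then $R:=\sup_k\|x^k-z\|$ is finite, and
$\delta_k:=\Delta(S_k,x^k)$ satisfies
\[
0\le\delta_k\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+2Re_k .
\]
Hence $\sum_k\delta_k<\infty$, and $\|x^{k+1}-x^k\|\to0$ by \eqref{fejer}.

For each $m\ge1$, the series $\sum_k(\delta_k+\dots+\delta_{k+m-1})$ converges
while the series in \eqref{D} diverges. So for some $k=k_m\ge m$ we have
\begin{equation}\label{window}
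(\ell_k+\dots+\ell_{k+m-1})(\delta_k+\dots+\delta_{k+m-1})\le1/m .
\end{equation}
Fix $i\in\mathbb N$. For $m\ge M_i$, use \eqref{adm} to choose $j_m$ with
$k_m\le j_m<k_m+M_i$ and $i\in I_{j_m}$. Then $\|x^{j_m}-x^{k_m}\|\to0$, because
$j_m-k_m$ is bounded, and $\ell_{j_m}\delta_{j_m}\to0$ by \eqref{window}.
Lemma~\ref{key}, applied at $x^{j_m}$, therefore provides points $w^m$ with
\[
\|w^m-x^{k_m}\|\to0\qquad\text{and}\qquad\|U_iw^m-w^m\|\to0 .
\]
The sequence $\{w^m\}$ is bounded and $U_i$ is approximately shrinking, so
$d(w^m,\Fix U_i)\to0$, and thus $d(x^{k_m},\Fix U_i)\to0$.

The indices $k_m$ do not depend on $i$. Bounded regularity therefore gives points
$z^m\in C$ with $\|x^{k_m}-z^m\|\to0$. By \eqref{quasi},
$\sup_{l\ge k_m}\|x^l-z^m\|\to0$. Thus $\{x^k\}$ is a Cauchy sequence, and its
limit equals $\lim_mz^m$, which lies in the closed set $C$.

(iii) For a perturbed orbit, put $x^k:=y^k+\beta_kv^k$. Then
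$x^{k+1}-S_kx^k=\beta_{k+1}v^{k+1}$, so (ii) applies to $\{x^k\}$, and
$y^k-x^k\to0$.
\end{proof}

\begin{rem}\label{early}
Arbitrarily long strings are harmless if each input operator is used early enough
in them. Since \eqref{prefix} involves only the position $t$ of a step, the proof
is unchanged if $\ell_k$ is any positive integer not exceeding the length of
$T_k$, and $I_k$ is the set of indices of the first $\ell_k$ steps. It suffices
that \eqref{D} and \eqref{adm} hold for one such choice.
\end{rem}

\subsection{Projections in the plane: sharpness of the length condition}
\label{sharp}

Recall that $W$ is \emph{firmly nonexpansive} if
$\langle Wx-Wy,x-y\rangle\ge\|Wx-Wy\|^2$ for all $x,y$. Such an operator is
nonexpansive, and taking $y\in\Fix W$ shows that it is a cutter.

\begin{prop}\label{counter}
Let $\{\ell_k\}$ be any sequence of positive integers that violates \eqref{D}.
There are two GMSA procedures in $\mathbb R^2$ with these lengths, with orthogonal
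projections as inputs, with firmly nonexpansive outputs, and with
$\varepsilon=\rho=\lambda_k=N_k=1$, which satisfy all the other hypotheses of
Theorem~\ref{main}\textup{(ii)} and have the following properties.
\begin{enumerate}
\item For the first, some exact orbit converges to a point outside $C$.
\item For the second, all exact orbits converge to a point of $C$, but some
perturbed orbit converges to a point outside $C$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Q_\theta$ be the orthogonal projection onto the line spanned by
$(\cos\theta,\sin\theta)$. Let $\{U_i\}$ enumerate those $Q_\theta$ for which
$\theta/\pi$ is a dyadic rational in $[0,1)$. These operators are approximately
shrinking cutters, and $C=\{0\}$. Their fixed point sets form a boundedly regular
family, because both coordinate axes are among them.

For a power of two $p\ge2$, going once around the circle with $2p+1$ projections
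gives
\[
G_p:=Q_{2p\pi/p}\cdots Q_{2\pi/p}Q_{\pi/p}Q_0=a_pQ_0,
\qquad
a_p=\bigl(1-\sin^2(\pi/p)\bigr)^p\ge1-\pi^2/p .
\]

Suppose that the series in \eqref{D} converges for $m=M$. Split $\mathbb N$ into
consecutive blocks of $M$ integers, and let $k_j$ maximize $\ell_k$ over the
$j$th block. The lengths in that block add up to at most $M\ell_{k_j}$, so
$\sum_j1/\ell_{k_j}<\infty$. For large $j$, let $p_j$ be the largest power of two
with $2p_j+1\le\ell_{k_j}$. Then $4p_j\ge\ell_{k_j}$. After discarding finitely
many blocks and renumbering, we may therefore assume that
$\sum_{j\ge0}\pi^2/p_j<1$. It follows that
\[
\prod_{j\ge0}a_{p_j}\ge1-\sum_{j\ge0}\pi^2/p_j>0 .
\]

(i) Put $T_{k_j}:=G_{p_j}$ for $j\ge0$, and $T_k:=Q_0$ for all other $k$. In each
case, repeat the initial factor $Q_0$ until the length is exactly $\ell_k$. Every
$T_k$ equals $aQ_0$ for some $a\in[0,1]$, so it is firmly nonexpansive, and hence
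$1$-SQNE. Each $U_i$ occurs in $T_{k_j}$ for all large $j$, and
$k_{j+1}-k_j<2M$, so the control is admissible. However, the orbit of $(1,0)$
converges to $\bigl(\prod_{j\ge0}a_{p_j},0\bigr)\notin C$.

(ii) In the same procedure, replace $G_{p_0}$ by $G_2=0$, again padded to length
$\ell_{k_0}$. The hypotheses just verified still hold, and every exact orbit
vanishes from the index $\kappa:=k_0+1$ on. Take $y^0:=0$,
$\beta_k:=2^{\kappa-k}$, $v^\kappa:=(1,0)$, and $v^k:=0$ for $k\ne\kappa$. This
perturbed orbit converges to $\bigl(\prod_{j\ge1}a_{p_j},0\bigr)\notin C$.
\end{proof}

Proposition~\ref{counter} disproves parts (ii) and (iii) of
\cite[Theorem 3.2]{BC} as printed. A concrete counterexample to (ii) is
$T_k:=G_{2^{k+5}}$, for which the orbit of $(1,0)$ keeps norm at least
$1-\pi^2/16$. Together with Theorem~\ref{main}, the proposition shows that those
two assertions hold for all procedures with given lengths $\{\ell_k\}$ if and
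only if \eqref{D} holds.

\begin{rem}
The gap in \cite{BC} lies in Lemma 3.1 there, which infers
$\max_{i\in I_k}d(x^k,\Fix U_i)\to0$ from $T_kx^k-x^k\to0$ for bounded $\{x^k\}$.
Its proof uses a constant that degenerates as the compositions grow. It also
applies approximate shrinking to an operator that varies with $k$, and for this
reason the lemma fails even when $\ell_k=1$: take $\mathcal H=\mathbb R$,
$T_k=U_k=\frac{k}{k+1}Id$ and $x^k=1$. In the proof of Theorem~\ref{main}, the
index $i$ is fixed before approximate shrinking is used.
\end{rem}

\section{Consequences for superiorization and Dynamic String-Averaging}
\label{apps}

In a superiorized algorithm, such as \cite[Algorithm 4.1]{BC}, each iteration is
preceded by finitely many small moves intended to reduce an objective function.
Convergence does not depend on how their directions are chosen.

\begin{cor}
Under the hypotheses of Theorem~\ref{main}\textup{(ii)}, let
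\[
y^{k+1}=S_k\Bigl(y^k+\sum_{n=1}^{b_k}\beta_{k,n}v^{k,n}\Bigr),
\]
where $b_k\ge1$, $\|v^{k,n}\|\le1$, $\beta_{k,n}>0$ and
$\sum_{k,n}\beta_{k,n}<\infty$. Then $\{y^k\}$ converges to a point of $C$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{main}(iii) with $\beta_k:=\sum_n\beta_{k,n}$ and
$v^k:=\beta_k^{-1}\sum_n\beta_{k,n}v^{k,n}$.
\end{proof}

\begin{example}
In Dynamic String-Averaging, $T_k$ is a convex combination, with weights at least
$\varepsilon$, of compositions of at most $q_k$ input operators. There are at most
$1/\varepsilon$ strings, so we may take $N_k\le1+1/\varepsilon$, and
$\ell_k\le q_k/\varepsilon$. Thus \eqref{D} holds whenever $q_k=O(k\log k)$.
\end{example}

\begin{rem}
If every module has at most $P$ operands, counted with repetition, then
$\ell_k\le P^N$ and \eqref{D} holds automatically. This is the situation in
Corollaries 3.3 and 3.6(ii) and Examples 3.7 and 5.3 of \cite{BC}, where
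Theorem~\ref{main} can replace \cite[Theorem 3.2]{BC} with no further assumption.
Corollaries 3.6(i) and 5.1 of \cite{BC} allow unrestricted lengths and are
contradicted by Proposition~\ref{counter} (for the latter, take a constant
objective function). Condition \eqref{D} should be added to them as well.
\end{rem}

\end{document}
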